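# A RANDOMIZED CONSTRUCTION OF NEARLY OPTIMAL SELF-CONCORDANT BARRIERS WITH EXACT POLYNOMIAL-TIME EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a convex body in $\mathbb R^n$ be given by a membership oracle together with an inner and an outer ball. It is shown that one sequence of random bits determines, with high probability, a self-concordant barrier for the body with parameter $n+\eta$, for any fixed $\eta>0$. Its value, gradient and Hessian at rational points can be computed exactly in polynomial time. The probability refers to the whole barrier, not to separate evaluations, and no parameter below $n$ is possible in general. In contrast, every rotation invariant rule for assigning barriers of bounded parameter needs a number of queries exponential in the number of correct digits, even in the plane. This includes the universal, entropic and canonical barriers.

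With the new barrier, the method of centers for a linear objective converges linearly and needs $O(\ln n)$ Newton steps per center, whatever the number or smoothness of the constraints. Whether the random bits can be eliminated is left open.

## 1. INTRODUCTION

The problem treated here is to maximize a concave function $f$ over a convex set

$$S=\{x\in\mathbb R^n \mid g_i(x)\ge 0,\ i=1,\dots,m\}$$

with nonempty interior. Let $f^*$ be the optimal value. Given a feasible point $x^{k-1}$ with objective value $f^{k-1}$, Huard's method of centers [14] takes $x^k$ to be an approximate maximizer of a distance function such as

$$d^k(x)=\ln\,(f(x)-f^{k-1})+\beta\sum_{i=1}^m\ln g_i(x),\qquad \beta>0. \tag{1.1}$$

For differentiable concave data and exact centers, Mifflin [18] proved that each iteration multiplies $f^*-f^k$ by at most $\beta m/(1+\beta m)$, and he extended the bound to approximate centers. He also estimated the work needed to find each center. That estimate, obtained for steepest ascent, grows exponentially with $k$. It is natural to ask for a distance function, available for every convex program, whose centers can be found in a bounded number of steps.

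Renegar [21] obtained such a bound for linear programs, and Nesterov and Nemirovskii [20] isolated the property behind it. By adding a variable and truncating, one may take the objective to be $c\cdot x$ and the feasible set to be a convex body $K$. A convex $C^3$ function $F$ on the interior of $K$ is a *self-concordant barrier with parameter* $\nu$, or a *$\nu$-barrier*, if it tends to infinity at the boundary and, for all $x$ and $v$,

$$|D^3F(x)[v^3]|\le 2\,(D^2F(x)[v^2])^{3/2},\qquad (DF(x)[v])^2\le \nu\,D^2F(x)[v^2]. \tag{1.2}$$

Newton's method then finds each center of

$$d^k(x)=\ln\,(c\cdot x-f^{k-1})-\beta F(x) \tag{1.3}$$

in a number of steps which depends only on $\nu$ and $\beta$. The function $-\sum\ln g_i$ need not satisfy (1.2), as $g(x)=1-x^4$ shows.

Suitable barriers always exist. The *universal barrier* of [20] is the logarithm of the volume of the polar of $K-x$, and Lee and Yue [17] proved that its parameter is $n$. No smaller value is possible for a simplex [20]. The entropic barrier of Bubeck and Eldan [6] also has parameter $n$, by a result of Chewi [7]. The canonical barrier of Hildebrand [13] and Fox [11] gives $n+1$.

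The difficulty is to evaluate these functions. For polytopes, evaluating the universal barrier amounts to a volume computation, which is #P-hard [9]. Efficiently computable barriers of nearly linear parameter have been found for particular descriptions of $K$. Lee and Sidford [16] obtained parameter $n$ times a power of $\ln m$ for $m$ linear inequalities, and Song and Zhang [23] obtained an analogous result for linear matrix inequalities.

For general bodies the closest work is that of Abernethy and Hazan [1] and of Badenbroek and de Klerk [3], who reach the entropic barrier by sampling. Sampling gives noisy derivatives at a cost polynomial in the reciprocal of the error, and [3] adapts an interior-point method to that noise. To my knowledge, no self-concordant barrier for general bodies, even with parameter polynomial in $n$, was known to be computable at a cost polynomial in the number of digits.

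Section 2 collects the assumptions and the known results to be used.

In Section 3 such a barrier is constructed for every body given by a membership oracle and by inner and outer balls (Theorem 3.6). It has parameter $n+\eta$ and is evaluated exactly, in rational arithmetic. It depends on a tape of random bits which is drawn once. With probability $1-\delta$, the conditions (1.2) hold at all interior points simultaneously. The evaluation time is polynomial in $n$, $1/\eta$, $\ln(1/\delta)$, the logarithm of the ratio of the two radii, the length of the point and the logarithm of its reciprocal distance to the boundary. For polytopes this removes all dependence of the parameter on $m$, at the price of randomness. A logarithmically homogeneous version is given for cones.

The construction joins rough local models of the universal barrier by a partition of unity, in the manner of Whitney [24]. The main task is to find a partition which follows the geometry of $K$ up to the boundary, has polynomial overlap, and can be enumerated locally. The use of random partitions is borrowed from Lee and Naor [15]. Rounding after a random shift appears in Saks and Zhou [22], and reusing one random string for all inputs is Adleman's device [2].

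In Section 4 it is shown that no construction which respects rotations can succeed. Any such barrier of bounded parameter requires $2^{\Omega(L)}$ queries for $L$ correct bits, even for $n=2$ and with randomization. The three barriers named above are therefore unconditionally hard to evaluate from an oracle.

In Section 5 the standard Newton analysis is applied to (1.3). It gives a ratio like Mifflin's with $n+\eta$ in place of $m$, and a step count per center independent of $k$.

The polynomials in the evaluation time have high degree, and no improvement on the running time of cutting plane methods is claimed.

## 2. DEFINITIONS AND GENERAL PROPERTIES OF BARRIERS

Let $B$ be the Euclidean unit ball and let $n\ge2$. Two assumptions are in force from here on.

(2.1) $K\subset\mathbb R^n$ is compact and convex, and $B\subset K\subset RB$ for a known integer $R\ge2$.

(2.2) An oracle decides in one step whether a given rational point lies in $K$.

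The letter $C$ denotes absolute constants, which may differ from one occurrence to the next.

Let $K^\circ$ be the polar of $K$ and put $s_y(x)=1-y\cdot x$ for $y\in K^\circ$. For $x\in\operatorname{int}K$ and $v\in\mathbb C^n$ define

$$\rho(x)=\min_{y\in K^\circ}s_y(x),\qquad |v|_x=\max_{y\in K^\circ}\frac{|y\cdot v|}{s_y(x)}.$$

Then $1-\rho$ is the gauge of $K$, and the distance from $x$ to the boundary lies between $\rho(x)$ and $R\rho(x)$. The real unit ball of $|\cdot|_x$ is $K_x=(K-x)\cap(x-K)$, and $|v|_x\le\|v\|_2/\rho(x)$.

If $|z-x|_x\le1/2$, every ratio $s_y(z)/s_y(x)$ lies in $[1/2,3/2]$. In that case

$$\rho(z)\ge\tfrac12\rho(x),\qquad \tfrac23|v|_x\le|v|_z\le2|v|_x. \tag{2.3}$$

For a $\nu$-barrier $F$ of a convex body, write $\|v\|_x=(D^2F(x)[v^2])^{1/2}$. The Newton decrement $\lambda(x)$ is the dual norm of $\nabla F(x)$. The following facts are in [19, Sections 4.1 and 4.2].

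(B1) If $r=\|v\|_x<1$, then $x+v$ is interior, $\|u\|_{x+v}\ge(1-r)\|u\|_x$ for all $u$, and

$$r-\ln(1+r)\le F(x+v)-F(x)-\nabla F(x)\cdot v\le-r-\ln(1-r).$$

(B2) Every point $z$ of the body satisfies $\nabla F(x)\cdot(z-x)\le\nu$. If this product is nonnegative, then $\|z-x\|_x\le\nu+2\sqrt\nu\le3\nu$.

(B3) If $\lambda(x)>1/4$, the Newton step damped by the factor $1/(1+\lambda(x))$ lowers $F$ by at least $1/40$. If $\lambda(x)\le1/4$, the minimizer $\tilde x$ satisfies $\|\tilde x-x\|_x\le1/3$ and $F(x)-F(\tilde x)\le1$.

By (B1), and by (B2) applied to one of $\pm v$, every $\nu$-barrier of $K$ satisfies

$$|v|_x\le\|v\|_x\le3\nu|v|_x\qquad\text{for real }v. \tag{2.4}$$

The universal barrier will be normalized as

$$U(x)=\ln\frac{\operatorname{vol}\,(K-x)^\circ}{\operatorname{vol}B}+n\ln(4R).$$

The theorem of Lee and Yue [17] states that the universal barrier of a closed convex set in $\mathbb R^n$ with nonempty interior and no lines is an $n$-barrier. The first lemma gives two further properties of $U$.

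**Lemma 2.1:** Let $z\in\operatorname{int}K$ and let $Q_z$ be the cubic Taylor polynomial of $U$ at $z$. Then

$$\ln(1/\rho(z))\le U(z)\le n\ln(4R/\rho(z)). \tag{2.5}$$

Moreover $v\mapsto U(z+v)$ extends holomorphically to $|v|_z<1/(8n)$, and

$$|(U-Q_z)(z+v)|\le(8n|v|_z)^4\qquad\text{for complex }v\text{ with }|v|_z\le1/(16n). \tag{2.6}$$

**Proof:** Write $\rho=\rho(z)$ and let $\omega_n=\operatorname{vol}B$. The upper bound in (2.5) follows from $(K-z)^\circ\subset B/\rho$.

The set $(K-z)^\circ$ contains $B/(2R)$ and a point of norm at least $1/(R\rho)$. It therefore contains a cone of volume at least $2\omega_{n-1}/(n(2R)^n\rho)$. Since $\omega_n\le2\omega_{n-1}$ and $n\le2^n$, the lower bound follows.

For real $v$ with $|v|_z<1$, the map $y\mapsto y/(1-y\cdot v)$ takes $(K-z)^\circ$ onto $(K-z-v)^\circ$ and has Jacobian $(1-y\cdot v)^{-n-1}$. Hence

$$U(z+v)-U(z)=\ln \mathbb E\,(1-y\cdot v)^{-n-1}, \tag{2.7}$$

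where $y$ is uniform on $(K-z)^\circ$. On that set $|y\cdot v|\le|v|_z$.

For complex $v$ with $|v|_z\le1/(8n)$, the expectation differs from 1 by at most $(1-1/(8n))^{-n-1}-1\le1/3$. The right side of (2.7) is thus holomorphic and of modulus at most $1/2$. By Cauchy's estimate its homogeneous term of degree $i$ has modulus at most $\frac12(8n|v|_z)^i$. Summing over $i\ge4$ gives (2.6). ||

The next lemma puts two classical algorithms in the form needed. Let $\kappa=8n^2$.

**Lemma 2.2:** Let $b\ge1$ be an integer and let $z$ be rational with $\rho(z)\ge2^{-b-2}$.

(a) A deterministic algorithm finds a matrix $A(z)$ such that

$$|A(z)w|_z\le\|w\|_\infty\le\kappa\,|A(z)w|_z\qquad\text{for all }w\in\mathbb R^n. \tag{2.8}$$

Its entries are multiples of $2^{-p}$, where $p=b+O(\ln n)$ does not depend on $z$.

(b) A randomized algorithm finds a rational number $\hat U(z)$ which is within $\varepsilon$ of $U(z)$ with probability at least $1-\delta$.

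Both take time polynomial in $n$, $b$, $\ln R$ and the length of $z$. The time in (b) is also polynomial in $1/\varepsilon$ and $\ln(1/\delta)$.

**Proof:** For a body with known inner and outer balls, membership yields weak validity and weak separation in deterministic polynomial time [12, Sections 4.3 and 4.4]. Weak separation yields an inscribed ellipsoid whose concentric enlargement by $(n+1)\sqrt n$ contains the body [12, Theorem 4.6.1].

Apply this to $K_z$, which lies between $2^{-b-2}B$ and $RB$. Since $K_z$ is symmetric, both inclusions remain true when the center of the ellipsoid is moved to the origin. Write the ellipsoid as $\sqrt n\,A_0B$. Then

$$|A_0w|_z\le\|w\|_\infty\le2n^2|A_0w|_z.$$

Let the entries of $A(z)$ be multiples of $2^{-p}$ within $2^{-p}$ of those of $A_0/2$. The rounding changes $|A_0w/2|_z$ by at most $2^{b+2-p}n^{3/2}\|w\|_\infty$. For a suitable $p=b+O(\ln n)$ this is at most $\|w\|_\infty/(8n^2)$, which gives (2.8).

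Weak validity for $K-z$ gives weak membership for its polar, which lies between $B/(2R)$ and $2^{b+2}B$. The algorithm of Dyer, Frieze and Kannan [10] estimates the volume of such a body to any relative error, with probability at least $3/4$, in time polynomial in the input size and the reciprocal of the error. The median of $O(\ln(2/\delta))$ runs gives (b). ||

## 3. COMPUTABILITY RESULTS REQUIRING RANDOM BITS

Let $\chi(t)$ equal 1 for $t\le0$, equal 0 for $t\ge1$, and equal

$$1-35t^4+84t^5-70t^6+20t^7$$

in between. This function is $C^3$ and takes values in $[0,1]$. The following estimate for weighted averages will be used twice.

**Lemma 3.1:** Let $\varphi_k$ and $e_k$, $k=1,\dots,N$, be $C^3$ functions of one variable near 0, with $\sum\varphi_k(0)\ge1$. Suppose that $|\varphi_k^{(i)}(0)|\le\Lambda^i$ and $|e_k^{(i)}(0)|\le E\Lambda^i$ for $0\le i\le3$. Then

$$\left|\left(\frac{\sum\varphi_ke_k}{\sum\varphi_k}\right)^{(i)}(0)\right|\le CN^4E\Lambda^i\qquad\text{for }0\le i\le3.$$

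**Proof:** Rescale so that $\Lambda=1$. At 0, the derivatives of order at most three are bounded by $8NE$ for the numerator, by $N$ for the denominator, and by $13N^3$ for the reciprocal of the denominator. Leibniz's rule gives the result. ||

The function $U$ is first approximated at a bounded depth. Fix an integer $b\ge1$ and put

$$\Omega=\{x\mid\rho(x)\ge2^{-b}\},\qquad a=\lceil\log_2(1+R)\rceil,\qquad J=a+b+2.$$

Let $T$ be the least power of two with $T\ge12nJ$. Let $h\le1/(96n)$ be a power of two, to be chosen later. Let $Z$ consist of the points $z$ of the lattice $(h2^{-p}/T)\mathbb Z^n$ with $\rho(z)\ge2^{-b-2}$. Then

$$|Z|\le(3RT2^p/h)^n. \tag{3.1}$$

Finally put $\mu_0=0$, $\mu_J=1$, and

$$\mu_j=\frac{t_j}{1+t_j},\qquad t_j=2^{j-1-a}\qquad\text{for }0<j<J.$$

A point $x$ should be rounded on a grid shaped like $K_x$, yet nearby points must use exactly the same grid. The procedure below achieves this by moving outward from the origin. Each rounded point supplies the grid for the next one.

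**Rounding Procedure:** Let shifts $\sigma_1,\dots,\sigma_J\in\{0,1/T,\dots,(T-1)/T\}^n$ and a point $x\in\Omega$ be given. Set $z_0=0$. For $j=1,\dots,J$ put $A_j=A(z_{j-1})$ and write

$$\mu_jx=hA_j(k_j+\sigma_j+w_j),\qquad k_j\in\mathbb Z^n,\quad w_j\in[-\tfrac12,\tfrac12)^n.$$

Then set $z_j=hA_j(k_j+\sigma_j)$. Return the point $z(x)=z_J$ and the weight

$$\varphi(x)=\prod_{j=1}^J\prod_{i=1}^n\chi\big(T(|w_{ji}|-\tfrac12)+2\big).$$

Each factor of $\varphi$ equals 1 when $|w_{ji}|\le\frac12-\frac2T$ and equals 0 when $|w_{ji}|\ge\frac12-\frac1T$.

**Lemma 3.2:** The procedure is well defined and has the following properties.

(a) Every $z_j$ lies in $Z$, and $|z(x)-x|_x\le2h$.

(b) Near each interior point of $\Omega$, either $\varphi$ vanishes identically or $z(\cdot)$ is constant. The function $\varphi$ is $C^3$ there, and

$$|D^i\varphi(x)[v^i]|\le(\Lambda|v|_x)^i\quad\text{for }0\le i\le3,\qquad\text{where }\Lambda=CnJT\kappa/h.$$

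(c) Let $x\in\Omega$ be fixed and let the shifts be independent and uniform. With probability at least $1/2$, $\varphi=1$ at all points of $\Omega$ within Euclidean distance $r=2^{-b}h/(4\kappa T)$ of $x$.

**Proof:** Fix $y\in K^\circ$ and put $s=s_y(x)$, so that $2^{-b}\le s\le1+R$. With $t_0=0$,

$$s_y(\mu_jx)=\frac{1+t_js}{1+t_j}\qquad\text{for }0\le j<J.$$

From one such index to the next, the numerator and the denominator are each multiplied by a number in $[1,2]$. Since $t_{J-1}=2^b\ge1/s$, the ratio $s_y(\mu_{J-1}x)/s$ also lies in $[1/2,2]$. Hence the norms at $\mu_{j-1}x$ and $\mu_jx$ agree within a factor of 2 for every $j\le J$.

It is shown next by induction that

$$|z_j-\mu_jx|_{\mu_jx}\le2h. \tag{3.2}$$

This is clear for $j=0$. Whenever it holds, (2.3) and $\rho(\mu_jx)\ge\rho(x)$ give $\rho(z_j)\ge2^{-b-1}$. Then $z_j\in Z$ and $A(z_j)$ is defined. If (3.2) holds for $j-1$, then (2.3) and the preceding paragraph give

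$$\tfrac13|v|_{\mu_jx}\le|v|_{z_{j-1}}\le4|v|_{\mu_jx}. \tag{3.3}$$

By (2.8), $|hA_jw_j|_{z_{j-1}}\le h/2$, so (3.2) holds for $j$. This proves (a).

Since $s_y(\mu_jx)\ge\mu_js_y(x)$, one has $|\mu_jv|_{\mu_jx}\le|v|_x$. Together with (2.8) and (3.3) this yields

$$\|(hA_j)^{-1}\mu_jv\|_\infty\le(4\kappa/h)\,|v|_x. \tag{3.4}$$

Suppose that all $|w_{ji}|<1/2$ at $x$. By induction on $j$, every $z_j$ is constant near $x$ and every $w_j$ is affine, with derivative bounded by (3.4). The product rule for $nJ$ factors gives the bound in (b).

Otherwise let $j$ be the first index at which some $|w_{ji}|=1/2$. Then $z_{j-1}$ is constant near $x$. At nearby points $|w_{ji}|$ therefore exceeds $\frac12-\frac1T$, and $\varphi$ vanishes. This proves (b).

Given the earlier shifts, $w_{ji}$ is uniform on $T$ equally spaced points modulo 1. Thus $|w_{ji}|>\frac12-\frac3T$ has probability at most $6/T$. With probability at least $1-6nJ/T\ge1/2$, this occurs for no pair $(j,i)$.

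In that event let $x'\in\Omega$ satisfy $\|x'-x\|_2\le r$, so that $|x'-x|_x\le h/(4\kappa T)$. By (3.4) and induction on $j$, the point $x'$ produces the same $z_j$ as $x$, and each $w_{ji}$ changes by at most $1/T$. Hence $\varphi(x')=1$. ||

A local model is now attached to each point $z$ which the procedure can return. For $\alpha\in\mathbb N^n$ with $|\alpha|\le3$, the node $z+hA(z)\alpha$ lies in $Z$ by (2.3) and (2.8). Put $u(\alpha)=\hat U(z+hA(z)\alpha)$ and define the cubic polynomial $P_z$ by the forward difference formula

$$P_z(z+hA(z)w)=\sum_{|\alpha|\le3}\Delta^\alpha u(0)\prod_{i=1}^n\binom{w_i}{\alpha_i}. \tag{3.5}$$

**Lemma 3.3:** Suppose that $|\hat U-U|\le h^4$ at the nodes and that $|z-x|_x\le2h$. Then

$$|D^i(P_z-U)(x)[v^i]|\le Cn^{13}h^{4-i}|v|_x^i\qquad\text{for }0\le i\le3.$$

**Proof:** Formula (3.5) reproduces cubic polynomials. So $P_z-Q_z$ is given by the same formula with the data $\hat U-Q_z$. By (2.6) these data are at most $C(nh)^4$ in absolute value, and their differences are at most eight times as large.

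Let $v'$ be complex with $|v'|_z\le6h$. Applying (2.8) to real and imaginary parts shows that $w=(hA(z))^{-1}v'$ has $\|w\|_\infty\le12\kappa$. The sum (3.5) has at most $(n+1)^3$ terms, and each product of binomial coefficients has modulus at most $(13\kappa)^3$. With (2.6) this gives

$$|(P_z-U)(z+v')|\le Cn^{13}h^4.$$

Now let $v$ be real with $|v|_x=1$, and let $\tau$ be complex with $|\tau|\le h$. By (2.3), $|x+\tau v-z|_z\le6h$. Cauchy's estimate in $\tau$ completes the proof. ||

The models are accurate to order $h^4$, while three derivatives of the weights cost only $h^{-3}$. This is why a polynomially small $h$ is enough in the next lemma.

**Lemma 3.4:** Let $0<\xi,\delta<1$. A finite random string determines, with probability at least $1-\delta$, a function $G$ on $\Omega$ with $|G-U|\le\xi$. In the interior of $\Omega$ this function is $C^3$ and satisfies

$$|D^i(G-U)(x)[v^i]|\le\xi|v|_x^i\qquad\text{for }1\le i\le3.$$

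The length of the string is polynomial in $n$, $b$, $\ln R$, $1/\xi$ and $\ln(1/\delta)$. Given the string, $G$ and its derivatives up to order three are computed exactly at a rational point, in time polynomial in these quantities and the length of the point.

**Proof:** With $r$ as in Lemma 3.2(c), let

$$N=\lceil n\log_2(3R/r)+\log_2(2/\delta)\rceil.$$

Draw $N$ independent sequences of shifts, and let $z^k(x)$ and $\varphi_k(x)$ be the outputs for the $k$th sequence. The set $\Omega$ contains an $r$-net of at most $(3R/r)^n$ points. By Lemma 3.2(c) and a union bound, $\sum_k\varphi_k\ge1$ throughout $\Omega$, except with probability at most $\delta/2$.

Run Lemma 2.2(b) with accuracy $h^4$ and failure probability at most $\delta/(2|Z|)$, using *the same random bits at every point of* $Z$. By (3.1) this takes time polynomial in $n$, $b$, $\ln R$, $1/h$ and $\ln(1/\delta)$ per point. Once the bits are drawn, $\hat U$ is a fixed function on $Z$. Except with probability at most $\delta/2$, it is within $h^4$ of $U$ on all of $Z$.

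Assume that neither exception occurs, and define

$$G(x)=\frac{\sum_k\varphi_k(x)\,P_{z^k(x)}(x)}{\sum_k\varphi_k(x)}. \tag{3.6}$$

By Lemma 3.2(b), $G$ is $C^3$ in the interior of $\Omega$. Apply Lemma 3.1 along a line $x+\tau v$ with $|v|_x=1$, omitting the terms which vanish near $x$ and taking $e_k=P_{z^k(x)}-U$. Lemmas 3.2 and 3.3 bound the derivatives of $G-U$ of order at most three by

$$CN^4n^{13}h^4\Lambda^3\le CN^4n^{25}J^6h. \tag{3.7}$$

The bound of order zero also holds on the boundary of $\Omega$, since (3.6) is a weighted average.

Now $N=O(nJ+n\ln(n/h)+\ln(1/\delta))$. Choose $h$ to be the largest admissible power of two for which the right side of (3.7) is at most $\xi$. Then $1/h$ is polynomially bounded.

One evaluation runs the rounding procedure $N$ times and computes $\hat U$ at no more than $N(n+1)^3$ nodes. Every input to Lemma 2.2 lies in $Z$, so the lengths of the numbers do not grow from stage to stage. The rest is rational arithmetic on (3.5), (3.6) and their derivatives, which are expressions of polynomial degree. ||

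The restriction on depth is removed by a second weighted average. In the next theorem $\|\cdot\|_x$ is the local norm of $U$. From here on $\zeta$, $\eta$ and $\delta$ are reciprocals of positive integers, and a *tape* is an infinite sequence of independent fair bits.

**Theorem 3.5:** With probability at least $1-\delta$, a tape determines a $C^3$ function $F_0$ on $\operatorname{int}K$ such that

$$|D^i(F_0-U)(x)[v^i]|\le\zeta\|v\|_x^i\qquad\text{for all }x,\ v\text{ and }0\le i\le3. \tag{3.8}$$

A deterministic oracle algorithm which reads the tape computes $F_0$ and these derivatives exactly at every rational $x\in\operatorname{int}K$. Its time, and the length of the initial part of the tape which it reads, are polynomial in $n$, $\ln R$, $1/\zeta$, $\ln(1/\delta)$, $\ln(1/\rho(x))$ and the length of $x$.

**Proof:** For $\ell=0,1,2,\dots$ apply Lemma 3.4 with $b=2\ell+6$, failure probability $2^{-\ell-1}\delta$ and a common $\xi<1/2$. Use consecutive blocks of the tape. Call the resulting sets and functions $\Omega_\ell$ and $G_\ell$. All the applications succeed with probability at least $1-\delta$.

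Put $\psi_\ell=\chi(|G_\ell-\ell|-1)$ on $\Omega_\ell$ and $\psi_\ell=0$ elsewhere. Then $\psi_\ell$ vanishes near every point at which $|U-\ell|>2+\xi$. By (2.5), every point with $U\le\ell+3$ is interior to $\Omega_\ell$. Hence $\psi_\ell$ and $\psi_\ell G_\ell$, extended by zero, are $C^3$ on $\operatorname{int}K$.

Near any point $x$, all but at most five of the $\psi_\ell$ vanish identically. Also $\psi_\ell(x)=1$ when $\ell$ is an integer nearest to $U(x)\ge0$. Define

$$F_0=\sum_\ell\psi_\ell G_\ell\Big/\sum_\ell\psi_\ell.$$

Let $\|v\|_x=1$. The first three derivatives of $U$ along $v$ are at most $\sqrt n$, 1 and 2 in absolute value. By (2.4), those of $G_\ell-U$ are at most $\xi$. The $i$th derivative of $\psi_\ell$ is therefore at most $(C\sqrt n)^i$. Lemma 3.1 bounds the left side of (3.8) by $Cn^{3/2}\xi$, so it suffices to take $\xi=\zeta/(Cn^2)$.

To evaluate $F_0$ at $x$, find the least $j\ge1$ with $x/(1-2^{-j})\in K$. Then $2^{-j}\le\rho(x)\le2^{1-j}$. By (2.5), only indices $\ell\le n(j+\log_2 4R)+3$ can contribute. For each of them one query decides whether $x\in\Omega_\ell$, and if so Lemma 3.4 applies. ||

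The main result follows.

**Theorem 3.6:** Let $K$ satisfy (2.1) and (2.2). With probability at least $1-\delta$, a tape determines an $(n+\eta)$-self-concordant barrier $F$ for $K$ with the following property. A deterministic oracle algorithm which reads the tape computes $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)$ exactly at every rational $x\in\operatorname{int}K$. Its time is polynomial in $n$, $\ln R$, $1/\eta$, $\ln(1/\delta)$, $\ln(1/\rho(x))$ and the length of $x$.

**Proof:** Take $\zeta=\eta/(10n)\le1/20$ and $F=(1+5\zeta)F_0$. By (2.5) and (3.8), $F$ tends to infinity at the boundary. For $\|v\|_x=1$,

$$|DF_0[v]|\le\sqrt n+\zeta,\qquad D^2F_0[v^2]\ge1-\zeta,\qquad|D^3F_0[v^3]|\le2+\zeta.$$

Thus $F$ is convex. For $0<\zeta\le1/20$,

$$(2+\zeta)^2\le4(1+5\zeta)(1-\zeta)^3,\qquad\frac{(1+5\zeta)(\sqrt n+\zeta)^2}{1-\zeta}\le(1+10\zeta)n.$$

These two inequalities give the two conditions (1.2) with $\nu=n+\eta$. ||

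For bodies with finite descriptions, the tape need not be redrawn from one problem to the next.

**Corollary 3.7:** Let a family of bodies satisfying (2.1) be indexed by binary strings. Suppose that $n$ (in unary) and $R$ can be found from the string, and membership can be decided, in polynomial time. With probability at least $1-\delta$, one tape gives $(n+\eta)$-barriers for all the bodies at once. Each is evaluated exactly, in time polynomial in the length of its string and the quantities in Theorem 3.6.

**Proof:** Use failure probability $2^{-2l-1}\delta$ for strings of length $l$, and sum over all strings. ||

After a translation and scaling, the corollary covers full-dimensional rational polytopes. It also covers bodies defined by linear matrix inequalities or quasi-concave polynomial inequalities, when inner and outer balls are supplied. In particular, one fixed advice sequence serves each of these families.

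The next corollary gives the form of barrier used in conic programming.

**Corollary 3.8:** The closed cone in $\mathbb R^{n+1}$ generated by $K\times\{1\}$ has a logarithmically homogeneous $(n+1+\eta)$-barrier which is computable in the sense of Theorem 3.6.

**Proof:** The universal barrier of the cone at $(x,\tau)$ is, up to a constant, $\ln\int_{K^\circ}(\tau-y\cdot x)^{-n-1}dy$. By (2.7) this is $U(x/\tau)-(n+1)\ln\tau$, again up to a constant. It is an $(n+1)$-barrier [17].

Let $(v,\sigma)$ have local norm 1 at $(x,\tau)$. By (B1), $|\sigma-y\cdot v|\le\tau s_y(x/\tau)$ for all $y\in K^\circ$, and in particular $|\sigma|\le\tau$. Thus $u=(v-\sigma x/\tau)/\tau$ satisfies $|u|_{x/\tau}\le2$, and $\|u\|_{x/\tau}\le6n$ by (2.4). Moreover

$$\frac{x+tv}{\tau+t\sigma}=\frac x\tau+\frac{t}{1+t\sigma/\tau}\,u.$$

By (3.8) and the chain rule, replacing $U$ by $F_0$ changes the first three derivatives along $(v,\sigma)$ by at most $Cn^3\zeta$. Choose $\zeta$ so that this is at most $\eta/(10(n+1))$, and rescale as in the proof of Theorem 3.6. ||

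This construction estimates volumes, which cannot be done deterministically with polynomially many queries [4]. Whether some other barrier of polynomial parameter can be evaluated without random bits is not settled here.

## 4. LOWER BOUNDS REQUIRING ROTATIONAL INVARIANCE

The barrier of Section 3 depends on grids, and hence on the coordinate system. It is shown now that such a dependence cannot be avoided.

Fix $\nu$ and put $R=\lceil12\nu\rceil$. A *rule* assigns a $\nu$-barrier $F_K$ to each planar body $K$ satisfying (2.1). The rule is *invariant* if $F_{OK}(Ox)-F_K(x)$ is independent of $x$ for every rotation $O$. The universal, entropic and canonical barriers are invariant rules. For any invariant rule the number

$$H(K)=\operatorname{tr}\nabla^2F_K(0)$$

is unchanged by rotations of $K$.

The first lemma concerns functions of a bit string. Its use of two independent runs follows Benjamini, Schramm and Wilson [5].

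**Lemma 4.1:** Let $q\ge1$, let $N=50q^2$, and let $H:\{0,1\}^N\to\mathbb R$ be invariant under cyclic shifts. Suppose that a randomized algorithm reads at most $q$ bits and, on every input, returns $H$ to within $\xi$ with probability at least $49/50$. Then

$$|H(1,\dots,1)-H(0,\dots,0)|\le16N\xi.$$

**Proof:** Precede the algorithm by a uniformly random cyclic shift of its input. Let $\mathbb P_t$ be the law of $N$ independent bits of mean $t$. Under $\mathbb P_t$, each position is read with probability at most $q/N$.

Make independent runs on independent strings $w$ and $w'$ of law $\mathbb P_t$. The two sets of positions read intersect with probability at most $q^2/N=1/50$. Let $w''$ agree with $w$ at the positions read in the first run, and with $w'$ elsewhere.

Given the course of the first run, the unread bits of $w$ are still independent with mean $t$. Hence $w''$ has law $\mathbb P_t$ and is independent of the coins and shifts of both runs. The first run gives the same answer on $w''$ as on $w$. If the two sets of positions are disjoint, the second run gives the same answer on $w''$ as on $w'$. Allowing for failure of these four answers,

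$$\Pr\big(|H(w)-H(w')|\le4\xi\big)\ge9/10.$$

So there is a number $a_t$ with $\mathbb P_t(|H-a_t|\le4\xi)\ge9/10$. One may take $a_0=H(0,\dots,0)$ and $a_1=H(1,\dots,1)$.

If $t'=t+1/(2N)$, the total variation distance between $\mathbb P_t$ and $\mathbb P_{t'}$ is at most $1/2$. The two corresponding events must then intersect, so $|a_t-a_{t'}|\le8\xi$. Summing over $2N$ such steps gives the result. ||

**Theorem 4.2:** Let an invariant rule be given. Suppose that, for every planar $K$ satisfying (2.1), a randomized algorithm makes at most $q$ membership queries and finds the entries of $\nabla^2F_K(0)$ to within $2^{-L}$ with probability at least $2/3$. Then for all sufficiently large $L$,

$$q\ge c(\nu)\,2^{L/6},\qquad\text{where }c(\nu)>0.$$

If the algorithm instead finds $F_K(x)$ to within $2^{-L}$ at any given rational $x\in\frac12B$, then $q\ge c(\nu)\,2^{L/18}$.

**Proof:** Suppose first that $H(K)$ can be found to within $\xi$ with $q\ge1$ queries and probability at least $49/50$. Put $N=50q^2$. By (2.4),

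$$H(RB)\le1/8,\qquad H(K)\ge1/2\quad\text{whenever }K\subset2B.$$

These two cases will be joined by a chain of bodies, each invariant under rotation by $2\pi/N$.

Let $K\subset rB$ be such a body, with $r>2$. A *cut* intersects it with the $N$ half-planes $u_i\cdot x\le r\cos(\pi/N)$, where the $u_i$ are equally spaced unit vectors. The $N$ pieces removed lie in disjoint open sectors, and none of them meets $B$.

Make two cuts with the same $r$, with normals offset by $\pi/N$. The result lies in a regular $2N$-gon of circumradius

$$r\,\frac{\cos(\pi/N)}{\cos(\pi/2N)}\le r\cos(\pi/2N)\le re^{-1/N^2}.$$

Starting from $RB$, at most $2N^2\ln R$ cuts therefore produce a subset of $2B$. One of these cuts changes $H$ by at least $3/(16N^2\ln R)$.

For that cut and for $w\in\{0,1\}^N$, let $K_w$ be obtained by removing only the pieces with $w_i=1$. Each $K_w$ is convex and satisfies (2.1). A membership query for $K_w$ is answered by reading at most one bit of $w$. A cyclic shift of $w$ rotates $K_w$ and so preserves $H(K_w)$. Lemma 4.1 now gives

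$$\xi\ge\frac{3}{256N^3\ln R},$$

and hence $q\ge c(\nu)\xi^{-1/6}$.

An algorithm for the Hessian gives $\xi=2^{1-L}$, and the median of a constant number of runs has the required probability of success. This proves the first assertion.

An algorithm for values gives central second differences at the origin, with a rational step of order $2^{-L/3}$. By (B1) and (2.4), these determine $H(K)$ to within a constant depending on $\nu$ times $2^{-L/3}$. This proves the second assertion. ||

## 5. SUBPROBLEM AND OVERALL CONVERGENCE

Let $F$ be the barrier of Theorem 3.6 for a successful tape, and put $\nu=n+\eta$. Since $F$ satisfies (1.2) exactly, the theory of [20] applies without any allowance for noise. The argument below is of the usual large-step type [8, 20]. It is included to answer the question raised in Section 1. Newton steps are counted in real arithmetic.

Let $c\ne0$ and let $x^*$ maximize $c\cdot x$ over $K$, with value $f^*$. Choose $0<\beta\le1$ and put

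$$\theta=\nu+1/\beta,\qquad\Gamma=2+\beta^{-1}\ln(10\,\theta^{3/2}).$$

Let $\Phi_0=F$, and for $k\ge1$ let $\Phi_k=-d^k/\beta$ with $d^k$ given by (1.3). Each $\Phi_k$ is a $\theta$-barrier for the closure of its domain.

**Algorithm:** For $k=0$ start at the origin. For $k\ge1$ start at $x^{k-1}+v$, where $v$ maximizes $c\cdot v$ subject to

$$D^2F(x^{k-1})[v^2]\le1/(4\nu).$$

Take damped Newton steps on $\Phi_k$ until its decrement is at most $1/4$. Call the last point $x^k$ and put $f^k=c\cdot x^k$.

**Theorem 5.1:** The point $x^0$ is found in $O(n\ln R)$ Newton steps. For every $k\ge1$, the point $x^k$ is found in at most $40\Gamma$ Newton steps, and

$$\frac{f^*-f^k}{f^*-f^{k-1}}\le1-\frac1{(1+\beta\nu)(1+\sqrt\beta/3)}. \tag{5.1}$$

All points $x$ generated up to $x^k$ satisfy $\ln(1/\rho(x))=O(n\ln R+k\Gamma)$.

**Proof:** By (2.5) and (3.8), $F(0)=O(n\ln R)$ and $F\ge\ln(1/\rho)-1\ge-1$. The first assertion follows from (B3).

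Let $k\ge1$ and let $\tilde x$ minimize $\Phi_k$. Then $c=\beta(c\cdot\tilde x-f^{k-1})\nabla F(\tilde x)$, so (B2) gives

$$f^*-f^{k-1}\le(1+\beta\nu)(c\cdot\tilde x-f^{k-1}).$$

The Hessian of $\Phi_k$ at $x^k$ dominates $\beta^{-1}cc^T/(f^k-f^{k-1})^2$. By (B3),

$$c\cdot\tilde x-f^k\le(\sqrt\beta/3)(f^k-f^{k-1}).$$

These two inequalities give (5.1).

Apply (B2) to $\Phi_{k-1}$ at its minimizer, and then use (B1) and (B3). This shows that $x^*-x^{k-1}$ has norm at most $\frac13+\frac92\theta\le5\theta$ in the local norm of $\Phi_{k-1}$ at $x^{k-1}$. The local norm of $F$ is no larger. By the choice of $v$,

$$f^*-f^{k-1}\le10\,\theta^{3/2}\,c\cdot v. \tag{5.2}$$

By (1.2) and (B1), $F(x^{k-1}+v)\le F(x^{k-1})+1$.

Let $x$ lie in the domain of $\Phi_k$. By (B3), $\Phi_{k-1}(x)\ge\Phi_{k-1}(x^{k-1})-1$. Since $c\cdot x>f^{k-1}$, this implies $F(x)\ge F(x^{k-1})-1$. Together with (5.2),

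$$\Phi_k(x^{k-1}+v)-\Phi_k(x)\le2+\beta^{-1}\ln\frac{c\cdot x-f^{k-1}}{c\cdot v}\le\Gamma.$$

The step count follows from (B3).

Finally, each Newton iterate $x$ satisfies $\Phi_k(x)\le\Phi_k(x^{k-1}+v)$. By (5.2) this gives $F(x)\le F(x^{k-1})+\Gamma$. Thus $F\le F(0)+k\Gamma$ at all points up to $x^k$, which proves the last assertion. ||

With $\beta=\eta=1$, each center costs $O(\ln n)$ Newton steps and $O(n)$ centers halve the error. Neither bound depends on $k$, on the number of constraints, or on their smoothness. The last assertion of the theorem shows that the quantity $\ln(1/\rho(x))$, which enters the evaluation time in Theorem 3.6, remains polynomially bounded along the run.
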